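\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\fa}{\mathfrak a}
\DeclareMathOperator{\SPD}{SPD}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}

\title{The cost of extrinsic deep learning on positive definite matrices\\ and symmetric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An extrinsic deep neural network sees a manifold through a Euclidean embedding that is fixed before the data arrive. We determine how much geometry the best such embedding can retain. For a ball of radius $R$ in the manifold of $d\times d$ positive definite matrices with the affine-invariant metric, the least distortion is
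\[
\min\Big\{1+R,\ d^{3/2}\sqrt{\log(2+R/d^{3/2})}\Big\}
\]
up to universal constants, for all $d\ge2$ and $R>0$. The same law holds on every irreducible symmetric space of noncompact type with the rank in place of $d$, whatever the dimension. It is one case of a characterization of all attainable concave distance profiles. The factor $d^{3/2}$ is also a threshold for training. We construct well-separated two-cluster problems on which, for every normalized embedding and every fixed atlas, population gradient flow from a zero output layer needs time $e^{cd}$ to train a ReLU network of fixed depth and polynomial size. A two-neuron network on the tangent space at the sample Fr\'echet mean solves these problems from one example per class.
\end{abstract}

\section{Introduction}

Covariance descriptors, diffusion tensors and representations of hierarchical data take values in curved spaces, and many neural network architectures have been designed for them \cite{huang,lopez,nguyen}. Fang, Ohn, Gupta and Lin \cite{fang} organized such architectures into two general frameworks. An \emph{extrinsic} deep neural network (eDNN) applies an ordinary network to the image of an embedding $J$ of the manifold in a Euclidean space. An \emph{intrinsic} network (iDNN) applies ordinary networks in normal coordinates at several base points and combines them by a partition of unity. A \emph{tangential} network (tDNN) has one base point, which in their experiments is the Fr\'echet mean of the data.

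On a fixed compact manifold, they proved that both frameworks attain the same nonparametric rate. That rate does not distinguish a good embedding from a bad one, and so it leaves open the two questions behind the frameworks. How much of the geometry can an embedding preserve? Is there something that a tangent space can do and no embedding can? These questions matter most on the manifold $\SPD(d)$ of positive definite matrices, which is not compact and appears in \cite{fang} with $d$ as large as $400$. It is known that geodesic distances on a curved manifold cannot be reproduced exactly in a Hilbert space \cite{feragen}. For a \emph{fixed} symmetric space of noncompact type, it is also known that the best distortion of a ball grows like $\sqrt{\log R}$ \cite{bourgain,tessera}. That growth is mild, but its constant depends on the space in an unspecified way. We show that the main cost lies in this constant.

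Our contributions are the following. (1) On $\SPD(q)$, and on every irreducible symmetric space of noncompact type and rank $q$, we construct for each concave profile $\omega$ an embedding that keeps points at distance $r$ at least $\omega(r)$ apart, and whose Lipschitz constant is at most a universal multiple of
\begin{equation}\label{eq:I}
\cI_q(\omega)=\omega'(0)+\Big(\int_1^\infty \omega(q^{3/2}t)^2\,\frac{dt}{t^3}\Big)^{1/2}.
\end{equation}
(2) We prove that no embedding does better, whatever its target dimension and whether or not it is equivariant. The bound holds on each ball, and it gives the distortion stated in the abstract. (3) We prove an exponential lower bound on the training time of deep ReLU networks, with all layers trained, that holds for every embedding and every atlas chosen in advance. (4) We show that a base point computed from the data removes this obstruction, and that a fixed embedding removes it once the separation of the classes exceeds their radius by a factor of order $d^{3/2}$. Both lower bounds come from one spectral gap inequality whose constant does not depend on the dimension.

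Section \ref{sec:ednn} contains the embedding theorems and their meaning for eDNN approximation. Section \ref{sec:risk} compares the risks of eDNNs, iDNNs and tDNNs. Section \ref{sec:examples} returns to the manifolds studied in \cite{fang}, and Section \ref{sec:discussion} discusses the scope of the results.

\section{Extrinsic deep neural networks (eDNNs) on symmetric spaces}\label{sec:ednn}

\subsection{eDNNs and distance profiles}

We equip $\SPD(d)$ with the affine-invariant distance $\rho(x,x')=\frac12\|\log(x^{-1/2}x'x^{-1/2})\|_F$. For an invertible matrix $g$ with singular values $s_i(g)$, put $[g]=gg^T$ and $|g|=(\sum_i\log^2s_i(g))^{1/2}$. Then
\[
\rho([g],[g'])=|g^{-1}g'|,\qquad |gg'|\le|g|+|g'|.
\]
In this section $M$ is either $\SPD(q)$ with $q\ge2$, or an irreducible symmetric space of noncompact type and rank $q$, scaled so that its least sectional curvature is $-1$. We write $\rho$ for its distance and $\cB_R$ for a closed ball of radius $R\in(0,\infty]$. By homogeneity the center does not matter, and in $\SPD(d)$ we take it to be $I$.

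The symbol $\cH$ denotes a separable Hilbert space, and matrix norms without a subscript are operator norms. The constants $c,C,C_0,C_1$, and those implicit in $\lesssim$ and $\asymp$, are \emph{universal}: they depend on neither $M$ nor $R$. Sums over $t$ run over the powers of two $1,2,4,\dots$.

An eDNN is a function $\tilde f\circ J$, where $J$ is an embedding into $\R^D$ and $\tilde f$ is a ReLU network. The \emph{distortion} of $J$ is $\Lip(J)\Lip(J^{-1})$. The following notion records what $J$ preserves at each scale.

\begin{definition}
A \emph{profile} for $\cB_R$ is a nonzero concave nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega'(0)<\infty$ that is constant on $[2R,\infty)$. A map $J:\cB_R\to\cH$ \emph{attains} $\omega$ if
\[
\|J(x)-J(x')\|\ge\omega(\rho(x,x'))\qquad\text{for all }x,x'\in\cB_R.
\]
\end{definition}

Concavity gives $\omega(r)\le\omega(ar)\le a\,\omega(r)$ for $a\ge1$. Hence the integral in \eqref{eq:I} is comparable to $\sum_t\omega(q^{3/2}t)^2/t^2$. Also, changing $q$ or the metric by a bounded factor changes $\cI_q(\omega)$ by a bounded factor. Up to such changes, we may use the following standard structure; see \cite[Chapter VI]{knapp} and \cite[Chapter II.10]{bh}.

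\begin{itemize}
\item[(S1)] $M$ lies isometrically in a totally geodesic submanifold $\{[g]:g\in G\}$ of some $\SPD(p)$, on which the Iwasawa group $G=N\exp\fa$ acts simply transitively. Here $\fa$ consists of diagonal matrices, $N$ is unipotent and upper triangular, and the Lie algebra of $N$ is the sum of the positive root spaces. There are linear coordinates $\sigma_1,\dots,\sigma_q$ on $\fa$ in which $\|\sigma\|_F^2\asymp\sum_i\sigma_i^2$, and in which every positive root is at least $\min\{\sigma_1-\sigma_2,\dots,\sigma_{q-1}-\sigma_q,\sigma_q\}$ whenever this minimum is positive.
\item[(S2)] Through every point of $M$ there is a totally geodesic hyperbolic plane and, if $q\ge12$, a totally geodesic copy of $\SPD(\lfloor q/2\rfloor)$.
\end{itemize}

The uniformity of the constants follows from the classification. For a classical group, use the defining representation over $\R$, $\mathbb C$ or $\mathbb H$, regarded as a real representation. If the group preserves a form, then $\fa$ consists of the matrices $\diag(\sigma_1,\dots,\sigma_q,0,\dots,0,-\sigma_q,\dots,-\sigma_1)$, with each $\pm\sigma_i$ repeated at most four times. The positive roots are among $\sigma_i\pm\sigma_j$ $(i<j)$, $\sigma_i$ and $2\sigma_i$. For $SL_{q+1}$ we pass in (S1) to $GL_{q+1}$, which increases $q$ by one. The least sectional curvature is minus the squared length of the longest root, so in all these cases the metric is rescaled by a bounded factor. The block matrices $\diag(g,I,g^{-T})$ give the copy of $\SPD(\lfloor q/2\rfloor)$. The exceptional spaces are finitely many and have rank at most $8$. For them, use the adjoint representation and the coordinates in which the simple roots are $\sigma_1-\sigma_2,\dots,\sigma_q$.

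\begin{remark}
The closest earlier result is due to Tessera \cite{tessera}. For a fixed connected Lie group of exponential growth, he showed that a profile is attainable at large scales, up to constants depending on the group, exactly when $\int_1^\infty\omega(t)^2t^{-3}dt<\infty$. His lower bound sharpens Bourgain's theorem on trees \cite{bourgain}. Theorems \ref{thm:upper} and \ref{thm:lower} give a criterion that is uniform over symmetric spaces and radii. Trees cannot detect the factor $q^{3/2}$, since they attain every profile satisfying Tessera's condition. Work on equivariant embeddings such as \cite{limye} addresses a different quantity, the least target dimension.
\end{remark}

\subsection{Approximation analysis for eDNNs: an optimal embedding}

\begin{theorem}\label{thm:upper}
Let $\omega$ be a profile for $\cB_R\subset M$ with $\cI_q(\omega)<\infty$. Then some $J:\cB_R\to\cH$ attains $\omega$ and satisfies $\Lip(J)\le C\,\cI_q(\omega)$. If $R<\infty$, then $J$ can be taken to be a smooth embedding into some $\R^D$.
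\end{theorem}

\begin{proof}
We use (S1) and identify $g\in G$ with $[g]$.

\emph{Step 1: short distances.} Let $\Phi_0(g)\in L^2(\R^p)$ be the square root of the centered Gaussian density with covariance $gg^T$. Its inner products are the Bhattacharyya affinities (see, e.g., \cite{sra}):
\[
\langle\Phi_0(g),\Phi_0(g')\rangle=\kappa(g^{-1}g'),\qquad \kappa(g)=\prod_i\big(\cosh\log s_i(g)\big)^{-1/2}.
\]
From $1+u^2/2\le\cosh u\le e^{u^2/2}$ we get $e^{-|g|^2/4}\le\kappa(g)\le(1+|g|^2/2)^{-1/2}$. Therefore
\begin{equation}\label{eq:hell}
\|\Phi_0(x)-\Phi_0(x')\|\asymp\min\{1,\rho(x,x')\}.
\end{equation}

\emph{Step 2: one large scale.} For $t\ge1$ we construct a map $\Phi_t$ into the unit sphere of a Hilbert space such that
\begin{equation}\label{eq:Phi}
\Lip(\Phi_t)\le C/t,\qquad \|\Phi_t(x)-\Phi_t(x')\|\ge1\quad\text{if }\rho(x,x')\ge C_0q^{3/2}t.
\end{equation}
Fix a smooth $\chi\ge0$ supported in $[-\frac14,\frac14]$ with $\int\chi^2=1$, and put
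\[
\chi_t(\sigma)=\prod_{i=1}^qt^{-1/2}\chi\big(\sigma_i/t-(q+1-i)\big),\qquad\sigma\in\fa.
\]
On the support of $\chi_t$, every positive root is at least $t/2$ and $\|\sigma\|_F\le C_1q^{3/2}t$. For $g=ue^a$ with $u\in N$ and $a\in\fa$, define $\Phi_t(g)\in L^2(\R^q;L^2(\R^p))$ by
\[
\Phi_t(g)(\sigma)=\chi_t(\sigma-a)\,\Phi_0(ue^\sigma).
\]
A translation in $\sigma$ shows that $\langle\Phi_t(g),\Phi_t(g')\rangle$ depends only on $g^{-1}g'$. It is therefore enough to compare $I$ with $g=ue^a$, for which
\[
\langle\Phi_t(I),\Phi_t(g)\rangle=\int\chi_t(\sigma)\chi_t(\sigma-a)\,\kappa(e^{-\sigma}ue^\sigma)\,d\sigma.
\]
Since $g=e^\sigma(e^{-\sigma}ue^\sigma)e^{a-\sigma}$, we have $|e^{-\sigma}ue^\sigma|\ge|g|-2C_1q^{3/2}t$ wherever the integrand is nonzero. Take $C_0=2C_1+3$. If $|g|\ge C_0q^{3/2}t$, then $\kappa\le\frac12$ in the integral, which proves the second part of \eqref{eq:Phi}.

For the first part, let $\psi(g)=\|\Phi_t(g)-\Phi_t(I)\|$, so that $\psi(ue^a)\le\psi(u)+\psi(e^a)$. The partial derivatives of $\chi_t$ are orthogonal in $L^2$, because $\int\chi\chi'=0$. Hence $\psi(e^a)=\|\chi_t(\cdot-a)-\chi_t\|\lesssim\|a\|_F/t$. For $\sigma$ in the support of $\chi_t$, the map $Y\mapsto e^{-\sigma}Ye^\sigma$ multiplies each nonzero entry of $Y=\log u$ by a factor of at most $e^{-t/2}$. As $g\to I$ we have
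\[
|g|^2=(1+o(1))\big(\|a\|_F^2+\tfrac12\|\log u\|_F^2\big).
\]
Thus, for $g$ near $I$, \eqref{eq:hell} gives $\psi(u)\lesssim\sup_\sigma|e^{-\sigma}ue^\sigma|\lesssim e^{-t/2}\|\log u\|_F$, and so $\psi(g)\lesssim|g|/t$. Subdividing a geodesic extends this bound to all $g$.

\emph{Step 3: all scales.} Put
\[
J=C\big(\omega'(0)+\omega(C_0q^{3/2})\big)\Phi_0\ \oplus\ \bigoplus_t\omega(2C_0q^{3/2}t)\big(\Phi_t-\Phi_t(I)\big).
\]
The first summand gives the required separation for distances up to $C_0q^{3/2}$. The summand with index $t$ gives it for distances between $C_0q^{3/2}t$ and $2C_0q^{3/2}t$. Moreover,
\[
\Lip(J)^2\lesssim\omega'(0)^2+\sum_t\omega(q^{3/2}t)^2/t^2\lesssim\cI_q(\omega)^2.
\]

Finally let $R<\infty$, and let $J_0$ be a Nash isometric embedding of $M$. By compactness there is $r_0>0$ such that $J_0$ shrinks distances below $r_0$ in $\cB_R$ by a factor of at most $2$. A finite-rank projection followed by smoothing gives a smooth finite-dimensional map $J_1$ that is within $\omega(r_0)/4$ of $J$ on $\cB_R$ and has $\Lip(J_1)\le2\Lip(J)$. Then $(2\omega'(0)J_0,2J_1)$ is a smooth embedding that attains $\omega$.
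\end{proof}

\subsection{A dimension-free spectral gap}\label{sec:gap}

For the lower bounds we construct a random isometry that moves a base point by $O(t)$, and that nevertheless controls a displacement of order $d^{3/2}t$ in every unitary representation. Fix $m\ge2$, $\alpha=2^{-8}$ and $t_0=2^{11}$. Let $\Gamma$ be the group of $3m\times3m$ matrices
\[
\gamma(A,U,V,Z)=\begin{pmatrix}I&A&Z\\0&U&V\\0&0&I\end{pmatrix},\qquad U\in O(m),\quad A,V,Z\in\R^{m\times m}.
\]
Its multiplication is
\begin{equation}\label{eq:mult}
\gamma(A,U,V,Z)\,\gamma(A',U',V',Z')=\gamma(A'+AU',\ UU',\ V+UV',\ Z+Z'+AV').
\end{equation}
For $\sigma\in\R^m$ write $e^\sigma=\diag(e^{\sigma_1},\dots,e^{\sigma_m})$ and $D_\sigma=\diag(I,e^\sigma,I)$. The element
\[
z_t=\gamma(0,I,0,e^{\alpha mt/2}I)
\]
is central in $\Gamma$ and commutes with $D_\sigma$. It has $m$ singular values that are at least $e^{\alpha mt/2}$, together with their reciprocals. Hence
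\begin{equation}\label{eq:far}
|z_t|\ge\alpha m^{3/2}t/\sqrt2.
\end{equation}

\begin{definition}
Let $t\ge t_0$, and suppose that $\sigma_{j+1}-\sigma_j\ge2t$ for all $j$. Let $\xi,\xi'$ be independent and uniform on $[-1,1]^m$, and put $v_j=\sum_{i>j}2^{j-i}\xi_ie_i$ for $0\le j<m$. The \emph{$(\sigma,t)$-move} is the random element $g\in\Gamma$ given by one of the following rules, each chosen with probability $1/3$.
\begin{itemize}
\item[(a)] $D_\sigma^{-1}gD_\sigma=\gamma(m^{-1/2}\xi'v_0^T,I,0,0)$.
\item[(b)] $D_\sigma^{-1}gD_\sigma=\gamma(0,I,m^{-1/2}e_m\xi^T,0)$.
\item[(c)] Choose $j$ uniformly from $\{1,\dots,m-1\}$, and put $w=e^{t+\sigma_j}e^{-\sigma}v_j$ and $\lambda=(1+\|w\|^2)^{-1/2}$. Then $g=\gamma(0,Q,0,0)$, where $Q$ is the plane rotation
\[
Q=I+(\lambda-1)e_je_j^T+\lambda(e_jw^T-we_j^T)-\tfrac{\lambda^2}{1+\lambda}ww^T.
\]
\end{itemize}
\end{definition}

Replacing $\xi$ by $-\xi$ inverts $g$, so $g$ and $g^{-1}$ have the same law. Also $\|w\|\le\|v_j\|\le3^{-1/2}$, and so $\lambda\ge2^{-1/2}$.

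We next bound the lengths of the moves. In cases (a) and (b), $D_\sigma^{-1}gD_\sigma-I$ is nilpotent, of rank at most one and norm at most one, so $|D_\sigma^{-1}gD_\sigma|\le1$. In case (c), let $\sigma'=\sigma+se_j$ with $0\le s\le2t$. Then
\begin{equation}\label{eq:conj}
e^{-\sigma'}Qe^{\sigma'}=I+(\lambda-1)e_je_j^T+\lambda(e_jw_+^T-w_-e_j^T)-\tfrac{\lambda^2}{1+\lambda}w_-w_+^T,
\end{equation}
where $w_+=e^{t-s}v_j$ and $w_-=e^{t+s+2\sigma_j}e^{-2\sigma}v_j$. The spacing of $\sigma$ gives $\|w_-\|\le e^{-t}$. The matrix \eqref{eq:conj} and its inverse thus have norm at most $2+e^{t-s}$. It differs from $I$ by a matrix of rank at most two, so at most four of its singular values differ from $1$. Therefore
\begin{equation}\label{eq:near}
|D_{\sigma+se_j}^{-1}\,g\,D_{\sigma+se_j}|\le2\log(2+e^{t-s}).
\end{equation}
The right side is at most $3t$ for $s=0$, and at most $3$ for $s\in\{t,2t\}$.

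Let $\pi$ be a strongly continuous unitary representation of $\Gamma$. By the spectral theorem, its restriction to the central subgroup $\{\gamma(0,I,0,Z)\}$ decomposes into the characters $e^{i\tr(Z\Theta)}$, $\Theta\in\R^{m\times m}$. Let $\Pi_t$ be the spectral projection for the set $\{\|\Theta\|_F\ge e^{-\alpha mt}\}$. It commutes with $\pi$ and increases with $t$. Since $|\tr\Theta|\le\sqrt m\|\Theta\|_F$,
\begin{equation}\label{eq:low}
\|(\pi(z_t)-1)(1-\Pi_{t'})\|\le\sqrt m\,e^{-\alpha mt'/2}\le e^{-\alpha mt'/4}\qquad(t'\ge t\ge t_0).
\end{equation}
On the range of $\Pi_t$ the move has a spectral gap.

\begin{lemma}\label{lem:gap}
If $g$ is the $(\sigma,t)$-move, then every vector $F$ satisfies $\|\Pi_tF\|^2\le96\,\E\|\pi(g)F-F\|^2$.
\end{lemma}

The proof follows the rows $y_m,\dots,y_1$ of a spectral variable. Near invariance under (b) bounds the last row from below, and near invariance under (a) bounds all the rows from above. Near invariance under (c) forces growth by a factor $e^{t/2}$ at a fixed proportion of the rows, which is more than these two bounds allow.

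\begin{proof}
Since $\Pi_t$ commutes with $\pi$, we may assume that $F=\Pi_tF$ and $\|F\|=1$. Let $\cE_a,\cE_b,\cE_c$ be the conditional expectations of $\|\pi(g)F-F\|^2$ given the type of the move.

Identify each $g\in\Gamma$ with $D_\sigma^{-1}gD_\sigma$. This fixes the central subgroup pointwise and replaces $O(m)$ by $e^{-\sigma}O(m)e^\sigma$. The elements $\gamma(A,I,0,Z)$ form an abelian group, so there is a projection-valued measure $\mathsf E$ on pairs of $m\times m$ matrices with
\[
\pi(\gamma(A,I,0,Z))=\int e^{i\tr(AY+Z\Theta)}\,d\mathsf E(Y,\Theta).
\]
The probability measure $\nu(\Omega)=\|\mathsf E(\Omega)F\|^2$ is supported on $\{\|\Theta\|_F\ge e^{-\alpha mt}\}$. For $g=\gamma(0,U,V,0)$, \eqref{eq:mult} gives $g^{-1}\gamma(A,I,0,Z)g=\gamma(AU,I,0,Z+AV)$. Hence $\pi(g)^{-1}\mathsf E(\Omega)\pi(g)=\mathsf E(g^{-1}\Omega)$, where $g$ acts by $g(Y,\Theta)=(UY+V\Theta,\Theta)$. By the triangle inequality,
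\begin{equation}\label{eq:transport}
\big|\nu(\Omega)^{1/2}-\nu(g^{-1}\Omega)^{1/2}\big|\le\|\pi(g)F-F\|.
\end{equation}
Let $y_1,\dots,y_m$ be the rows of $Y$, and put $\mu_j(Y)=\max_{i>j}2^{j-i}\|y_i\|$ for $0\le j<m$. We will use three times that if $\zeta$ is uniform on $[-1,1]$ and independent of $X$, then $\mathbb P(|a\zeta+X|\le\epsilon|a|)\le\epsilon$ for $a\ne0$.

\emph{Move (a).} Let $\Omega_a=\{\mu_0\ge4m\}$. On this set $2^{-i}\|y_i\|\ge4m$ for some $i$, so some coordinate of $2^{-i}m^{-1/2}y_i$ has modulus at least $4$. With probability at least $\frac12$, the number $\beta=2^{-i}m^{-1/2}\langle y_i,\xi'\rangle$ then satisfies $|\beta|\ge2$. Given $\xi'$, the phase $\tr(AY)$ is the sum of $\beta\xi_i$ and an independent term, and $|\E e^{i\beta\xi_i}|\le1/|\beta|$. Thus $\E\cos\tr(AY)\le\frac34$, that is, $\E|e^{i\tr(AY)}-1|^2\ge\frac12$. Integration against $\nu$ gives
\begin{equation}\label{eq:a}
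\nu(\Omega_a)\le2\cE_a.
\end{equation}

\emph{Move (b).} Let $\Omega_b=\{\|y_m\|\le m^{-3/2}\|\Theta\|_F/64\}$. The move adds $m^{-1/2}\xi^T\Theta$ to $y_m$, and some entry of $\Theta$ has modulus at least $\|\Theta\|_F/m$. So each point with $\Theta\neq0$ is sent into $\Omega_b$ with probability at most $1/64$. By \eqref{eq:transport},
\begin{equation}\label{eq:b}
\nu(\Omega_b)\le2\,\E\,\nu(g^{-1}\Omega_b)+2\cE_b\le\tfrac1{32}+2\cE_b.
\end{equation}

\emph{Move (c).} Let $\Omega_j=\{\|y_j\|\ge e^{t/2}\mu_j\}$ for $1\le j<m$. Fix $j$ and $Y$, and put $u=e^t\sum_{i>j}2^{j-i}\xi_iy_i$. By \eqref{eq:conj} with $s=0$, the image $Y'$ of $Y$ satisfies
\[
y_j'=\lambda(y_j+u),\qquad\|y_i'-y_i\|\le e^{-t}(\|y_j\|+\|u\|)\quad(i>j).
\]
Projecting on the row that attains $\mu_j(Y)$ shows that $\|u\|\ge e^t\mu_j(Y)/2$ with probability at least $\frac12$. The law of $u$ is symmetric, so with probability at least $\frac14$ this inequality holds together with $\langle y_j,u\rangle\ge0$. On that event $\|y_j'\|\ge\frac12(\|y_j\|+\|u\|)$, and
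\[
\mu_j(Y')\le\mu_j(Y)+e^{-t}(\|y_j\|+\|u\|)\le3e^{-t}(\|y_j\|+\|u\|)\le6e^{-t}\|y_j'\|.
\]
Thus every point is sent into $\Omega_j$ with probability at least $\frac14$. Applying \eqref{eq:transport} and averaging over $j$, we obtain
\begin{equation}\label{eq:c}
\frac1{m-1}\sum_{j=1}^{m-1}\nu(\Omega_j)\ge\frac18-\cE_c.
\end{equation}

\emph{Counting.} Let $n_*$ be the number of the sets $\Omega_1,\dots,\Omega_{m-1}$ that contain $(Y,\Theta)$. We have $\mu_{m-1}=\|y_m\|/2$ and $\mu_{j-1}=\frac12\max\{\|y_j\|,\mu_j\}$, so $\mu_0\ge2^{-m}e^{tn_*/2}\|y_m\|$. On the support of $\nu$ and outside $\Omega_a\cup\Omega_b$, it follows that
\[
e^{tn_*/2}\le256\,m^{5/2}2^me^{\alpha mt}\le e^{2\alpha mt},
\]
because $\alpha t\ge8$. At such points $n_*\le m/64\le(m-1)/32$. The left side of \eqref{eq:c} equals $\int n_*\,d\nu/(m-1)$, so \eqref{eq:a} and \eqref{eq:b} give
\[
\tfrac18-\cE_c\le\tfrac1{32}+2\cE_a+\tfrac1{32}+2\cE_b.
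\]
Hence $(\cE_a+\cE_b+\cE_c)/3\ge1/96$.
\end{proof}

\begin{remark}
Transporting the spectral measure of an abelian normal subgroup is the method used by Burger \cite{burger} and Shalom \cite{shalom} for relative property (T). Harmonic analysis gives lower bounds on distortion in \cite{khotnaor}, and Austin, Naor and Tessera \cite{ant} used it to show that embeddings of the Heisenberg group collapse along the center. What is added here is the accumulation of growth over $m$ rows at no cost in the constant. Taking the middle block of $\Gamma$ to be compact is what allows us to apply the inequality inside a ball of the optimal radius. The second-difference argument in the next proof is a form of Bourgain's \cite{bourgain}.
\end{remark}

\subsection{Approximation analysis for eDNNs: a lower bound for every embedding}\label{sec:lower}

We first need almost invariant subsets of $\Gamma$. Let
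\[
S(a)=\{\gamma(A,U,V,Z):\ \|A\|\le a,\ \|V\|\le a,\ \|Z\|\le a^2\}.
\]
By \eqref{eq:mult}, the product $\vol$ of Lebesgue measure in $(A,V,Z)$ and Haar measure in $U$ is right invariant, and
\begin{equation}\label{eq:box}
S(a)S(a')\subset S(a+a'),\qquad\vol S(a)=a^{4m^2}\vol S(1).
\end{equation}
Let $T\ge t_0$ be a power of two, and put
\[
b=e^{5mT},\qquad S=S(b^2),\qquad R_0=50\,m^{3/2}T,\qquad\Sigma=\prod_{j=1}^m[3jT,(3j+1)T].
\]
If $\sigma\in\Sigma$ and $t_0\le t\le T$, then the $(\sigma,t)$-move is defined, and both it and $z_t$ lie in $S(b)$. For $g\in S(b)$ we have $S(b^2-b)\subset S\cap Sg^{-1}$, so
\begin{equation}\label{eq:folner}
\vol(S\,\triangle\,Sg^{-1})\le8m^2b^{-1}\vol S.
\end{equation}
For $\gamma\in S(2b^2)$, both $\gamma$ and $\gamma^{-1}=\gamma(-AU^{-1},U^{-1},-U^{-1}V,AU^{-1}V-Z)$ have norm at most $b^5$. Hence $|\gamma|\le25mT\sqrt{3m}$, and
\begin{equation}\label{eq:inball}
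[\gamma D_\sigma]\in\cB_{R_0}\qquad\text{for }\gamma\in S(2b^2),\ \sigma\in[0,5mT]^m.
\end{equation}
When $3m\le d$, we regard $\SPD(3m)$ as a subset of $\SPD(d)$ through $x\mapsto\diag(x,I)$. From now on $\pi$ is the right regular representation $(\pi(g)F)(\gamma)=F(\gamma g)$ on $L^2(\Gamma;\cH)$, with $\cH$ complexified.

\begin{theorem}\label{thm:lower}
Let $\omega$ be a profile for $\cB_R\subset M$. Every $J:\cB_R\to\cH$ that attains $\omega$ satisfies $\Lip(J)\ge c\,\cI_q(\omega)$.
\end{theorem}

\begin{proof}
By monotone convergence we may assume that $R<\infty$. Normalize so that $\Lip(J)=1$ and $J$ vanishes at the center. Then $\omega'(0)\le1$, and we must bound the integral in \eqref{eq:I} by a universal constant. The main claim is that if $M=\SPD(d)$, $2\le m\le d/3$ and $R_0\le R$, then
\begin{equation}\label{eq:claim}
\sum_{t_0\le t\le T}\frac{\omega(m^{3/2}t)^2}{t^2}\le C.
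\end{equation}

\emph{Step 1: passing to the group.} For $\sigma\in[0,5mT]^m$, define
\[
F_\sigma(\gamma)=(\vol S)^{-1/2}\,\mathbf 1_S(\gamma)\,J([\gamma D_\sigma]).
\]
By \eqref{eq:inball}, $\|F_\sigma\|\le R_0$ and $\|F_\sigma-F_{\sigma'}\|\le\|\sigma-\sigma'\|$. Since $8m^2R_0^2/b\le1$, \eqref{eq:folner} gives, for $g\in S(b)$ and $t_0\le t\le T$,
\begin{equation}\label{eq:F}
\|(\pi(g)-1)F_\sigma\|\le|D_\sigma^{-1}gD_\sigma|+1,\qquad\|(\pi(z_t)-1)F_\sigma\|^2\ge\tfrac12\,\omega(|z_t|)^2.
\end{equation}

\emph{Step 2: summing over scales.} Let $\sigma$ be uniform on $\Sigma$, and put
\[
\delta_{j,t}(\sigma)=\|F_\sigma-2F_{\sigma+te_j}+F_{\sigma+2te_j}\|.
\]
Fix $j$ and all coordinates of $\sigma$ other than $\sigma_j$. As a function of $s=\sigma_j\in[3jT,(3j+3)T]$, the vector $F_\sigma$ is a $1$-Lipschitz curve $f(s)$. Extend it to $\R$ by constants, and let $\phi(t)=t^{-2}\int_\R\|f(s+t)-f(s)\|^2ds$. Then $0\le\phi(t)\le3T+t$, and the parallelogram law gives
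\[
t^{-2}\int_\R\|f(s)-2f(s+t)+f(s+2t)\|^2ds=4\phi(t)-4\phi(2t).
\]
The sum over $t$ telescopes. As $\sigma_j$ is uniform on an interval of length $T$,
\begin{equation}\label{eq:square}
\sum_{t_0\le t\le T}t^{-2}\,\E_\sigma\delta_{j,t}(\sigma)^2\le16.
\end{equation}
For a $(\sigma,t)$-move $g$ of type (c) with index $j$, \eqref{eq:near} and \eqref{eq:F} give
\[
\|(\pi(g)-1)F_\sigma\|\le2\delta_{j,t}(\sigma)+2\|(\pi(g)-1)F_{\sigma+te_j}\|+\|(\pi(g)-1)F_{\sigma+2te_j}\|\le2\delta_{j,t}(\sigma)+12.
\]
For types (a) and (b) the left side is at most $2$. Lemma \ref{lem:gap} and \eqref{eq:square} now yield
\begin{equation}\label{eq:high}
\sum_{t_0\le t\le T}t^{-2}\,\E_\sigma\|\Pi_tF_\sigma\|^2\le C.
\end{equation}

\emph{Step 3: the central displacement.} Decompose the identity into the mutually orthogonal projections $\Pi_t$, $\Pi_{2t'}-\Pi_{t'}$ for powers of two $t\le t'<T$, and $1-\Pi_T$. By \eqref{eq:low},
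\[
\|(\pi(z_t)-1)F_\sigma\|^2\le4\|\Pi_tF_\sigma\|^2+\sum_{t\le t'<T}e^{-\alpha mt'/2}\|\Pi_{2t'}F_\sigma\|^2+e^{-\alpha mT/2}R_0^2.
\]
The last term is at most $C$. So is the expectation of the middle sum, since \eqref{eq:high} gives $\E_\sigma\|\Pi_{2t'}F_\sigma\|^2\lesssim t'^2$. Divide by $t^2$, sum over $t$, and use \eqref{eq:high}, \eqref{eq:F} and \eqref{eq:far}. This proves \eqref{eq:claim}.

\emph{Step 4: choosing $m$ and $T$.} If $\omega(2R)\le C$, then the integral in \eqref{eq:I} is bounded. Since $\omega(2R)\le2R$, we may thus assume that $R$ exceeds a large universal constant.

Let $q\ge12$. By (S2) it is enough to treat $\SPD(d)$ with $d\ge6$. Put $m_0=\lfloor d/3\rfloor$. If $R<50m_0^{3/2}t_0$, take $T=t_0$ and the largest $m$ for which $R_0\le R$. Then $m^{3/2}t_0\asymp R$, and \eqref{eq:claim} gives $\omega(2R)\le C$. Otherwise take $m=m_0$ and the largest $T$ for which $R_0\le R$. In the full sum $\sum_t\omega(m^{3/2}t)^2/t^2$, the terms with $t<t_0$ add up to at most a constant times the term $t=t_0$. The terms with $t>T$ add up to at most a constant times the term $t=T$, because $\omega\le\omega(2R)\lesssim\omega(m^{3/2}T)$. So \eqref{eq:claim} bounds the full sum.

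For $q<12$ we use \cite[Theorem 4]{tessera}: if a $1$-Lipschitz map from the binary tree of depth $n$ to a Hilbert space keeps points at distance at least $t$ at least $\omega(t)$ apart, for all $t$, then $\int_1^{2n}\omega(t)^2t^{-3}dt\le C$. The infinite binary tree embeds bi-Lipschitzly in the hyperbolic plane. By (S2), this bound therefore holds for our $\omega$ with $n\asymp R$. The rest of the integral is at most $\omega(2R)^2/n^2\lesssim\int_n^{2n}\omega(t)^2t^{-3}dt$.
\end{proof}

The two theorems determine how large the Lipschitz constant of an eDNN must be. For a $1$-Lipschitz embedding $J:\cB_R\to\R^D$, let $\Lambda(J)$ be the least $\Lambda$ such that every $1$-Lipschitz function on $\cB_R$ is a uniform limit of eDNNs $\tilde f\circ J$ with $\Lip(\tilde f)\le\Lambda$. Depth and width are unrestricted. A lower bound on $\Lambda(J)$ is also a lower bound on the product of the operator norms of the weight matrices.

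\begin{corollary}\label{cor:dist}
Both the least distortion of an embedding of $\cB_R\subset M$ and $\inf_J\Lambda(J)$ are within universal constant factors of
\[
\min\Big\{1+R,\ q^{3/2}\sqrt{\log(2+R/q^{3/2})}\Big\}.
\]
\end{corollary}

\begin{proof}
Let $\omega(r)=\min\{r,2R\}$. Then $\cI_q(\omega)$ equals $1+\sqrt2R$ if $2R\le q^{3/2}$, and $1+q^{3/2}(\frac12+\log(2R/q^{3/2}))^{1/2}$ otherwise. This gives the distortion.

It remains to show that $\Lambda(J)=\Lip(J^{-1})$. Approximating the functions $\rho(\cdot,x')$ shows that $\Lambda(J)\ge\Lip(J^{-1})$. Conversely, let $f_0$ be $1$-Lipschitz and put
\[
\tilde f(u)=\min_i\Big\{f_0(x_i)+\Lip(J^{-1})\max_k\langle a_k,u-J(x_i)\rangle\Big\},
\]
where $\{x_i\}$ is a finite net of $\cB_R$ and $\{a_k\}$ is a finite net of the unit sphere. This is a ReLU network with $\Lip(\tilde f)\le\Lip(J^{-1})$, and $\tilde f\circ J\to f_0$ uniformly as the nets become finer.
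\end{proof}

\section{Networks with fixed and data-dependent charts}\label{sec:risk}

\subsection{Two-cluster problems}

We now take $M=\SPD(d)$ and consider a very simple learning task.

\begin{definition}
An \emph{$(r,\Delta)$-problem} is a law of $(x,y)\in M\times\{-1,1\}$ under which $y$ is uniform and $\rho(x,c_y)\le r$ almost surely, for two centers with $\rho(c_{1},c_{-1})\ge\Delta$. The risk of a predictor $f$ is $\cR(f)=\E(y-f(x))^2$.
\end{definition}

When $\Delta>2r$, the label is a function of the input, and $\cR$ is the excess risk considered in \cite{fang}. The zero predictor has risk $1$. The next theorem gives a single random problem whose label is almost uncorrelated with every feature map chosen in advance. No continuity of the feature map is assumed.

\begin{theorem}\label{thm:corr}
Let $d\ge6$, and let $1\le\ell\le d$ be an integer. There is a random $(C\ell,\,d^{3/2}/2)$-problem $\mathsf P_\gamma$, with inputs in a ball $\cB_{R_0}$ of radius $R_0\le Cd^{3/2}$, such that every bounded Borel map $\Phi:\cB_{R_0}\to\cH$ satisfies
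\[
\E_\gamma\big\|\E_{\mathsf P_\gamma}[y\,\Phi(x)]\big\|^2\le2e^{-\ell/192}\sup_x\|\Phi(x)\|^2.
\]
All the $\mathsf P_\gamma$ are images of one problem under the isometries $x\mapsto\gamma x\gamma^T$.
\end{theorem}

\begin{proof}
In Section \ref{sec:lower} take $m=\lfloor d/3\rfloor\ge d/4$ and $t=T=t_0$. Fix $\sigma\in\Sigma$ and write $z=z_{t_0}$. Let $g_1,\dots,g_\ell$ be independent, each being the identity with probability $\frac12$ and a $(\sigma,t_0)$-move otherwise. Let $\gamma$ be uniform on $S$. Under $\mathsf P_\gamma$, set
\[
x=[\gamma g_1\cdots g_\ell D_\sigma]\quad\text{if }y=-1,\qquad x=[\gamma zg_1\cdots g_\ell D_\sigma]\quad\text{if }y=1.
\]
The centers are $[\gamma D_\sigma]$ and $[\gamma zD_\sigma]$. By \eqref{eq:far}, their distance is at least $4\sqrt2\,m^{3/2}\ge d^{3/2}/2$. Each input is within $\sum_i|D_\sigma^{-1}g_iD_\sigma|\le3t_0\ell$ of its center. The products $\gamma g_1\cdots g_\ell$ and $\gamma zg_1\cdots g_\ell$ lie in $S'=S(b^2+(\ell+1)b)\subset S(2b^2)$. So the inputs lie in $\cB_{R_0}$ by \eqref{eq:inball}, and $\vol S'\le2\vol S$ by \eqref{eq:box}.

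The operator $\mathsf T=\E\,\pi(g_1)$ is self-adjoint, satisfies $0\le\mathsf T\le1$, and commutes with $\Pi_{t_0}$. If $g$ is the move, then $\langle F,(1-\mathsf T)F\rangle=\frac14\E\|\pi(g)F-F\|^2$. Lemma \ref{lem:gap} thus gives $\|\mathsf T\,\Pi_{t_0}\|\le1-1/384$. Together with \eqref{eq:low}, this implies
\[
\|(\pi(z)-1)\mathsf T^\ell\|\le\max\{2e^{-\ell/384},e^{-2m}\}=2e^{-\ell/384}.
\]
Let $F(\gamma)=\mathbf 1_{S'}(\gamma)\Phi([\gamma D_\sigma])$. For almost every $\gamma\in S$,
\[
\E_{\mathsf P_\gamma}[y\,\Phi(x)]=\tfrac12\big((\pi(z)-1)\mathsf T^\ell F\big)(\gamma).
\]
Integrate the squared norm over $S$, and use $\|F\|^2\le2\vol S\,\sup_x\|\Phi(x)\|^2$.
\end{proof}

\subsection{Risk analysis for eDNNs and iDNNs}

Theorem \ref{thm:corr} concerns fixed features. We extend it to networks in which every layer is trained. Consider
\begin{equation}\label{eq:net}
f_\theta(x)=\sum_{k=1}^K\tau_k(x)\,\tilde f_k(J_k(x)),
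\end{equation}
where $(\tau_k)$ is a partition of unity on $\cB_{R_0}$, the $J_k$ are Borel maps into Euclidean spaces with $\|J_k\|\le\Xi$ on $\cB_{R_0}$, and the $\tilde f_k$ are ReLU networks with $L\ge0$ hidden layers of width at most $P$. The vector $\theta$ collects all weights and biases. The case $K=1$ is an eDNN. The case $J_k=\log_{x_k}$ is an iDNN, and for base points in $\cB_{R_0}$ one can take $\Xi=2R_0$. The maps $\tau_k$ and $J_k$ are arbitrary, but they are chosen independently of $\gamma$.

The initial value $\theta_0$ is also independent of $\gamma$. Its output layers are zero. Its hidden weight matrices may be deterministic or random, and have operator norm at most $B$. Its hidden biases are uniform on $[-1,1]$, independently of each other and of the weights.

Write $\cR(\theta)=\cR(f_\theta)$. A \emph{descent path} is an absolutely continuous path $(\theta_s)_{s\ge0}$ such that
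\begin{equation}\label{eq:energy}
\int_0^s\|\dot\theta_u\|^2du\le\cR(\theta_0)-\cR(\theta_s)\qquad\text{for all }s.
\end{equation}
This is the energy inequality of the gradient flow $\dot\theta=-\nabla\cR(\theta)$. Working with it avoids any convention about derivatives at the kinks of the ReLU.

\begin{theorem}\label{thm:train}
Let $\mathsf P_\gamma$ be the random problem of Theorem \ref{thm:corr}, and put
\[
H=(L+2)(B+2)^L(\Xi+P+1),\qquad\delta=e^{-\ell/1536}.
\]
With probability at least $1-6H^3\delta$ over $\gamma$ and $\theta_0$, every descent path from $\theta_0$ for the network \eqref{eq:net} satisfies
\[
\cR(\theta_s)\ge1-2\delta\qquad\text{for all }0\le s\le1/(2\delta).
\]
\end{theorem}

The bound involves neither the number of charts nor the embedding dimensions. For $\ell=d$, the separation of the clusters exceeds their radius by a factor of order $\sqrt d$. Even so, every network with $H\le e^{cd}$ stays essentially at the trivial risk for a time exponential in $d$.

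\begin{proof}
Put $\epsilon=\delta^2$. We may assume that $\epsilon\le\frac12$, since otherwise $6H^3\delta>1$. Let $W=(W_k)_k$ denote the hidden parameters and $W^0$ their initial value. Let $h_k(W,x)$ be the output of the last hidden layer of the $k$th network, or its input if $L=0$, with a coordinate $1$ appended. Then $\tilde f_k(J_k(x))=\langle a_k,h_k(W,x)\rangle$, where $a=(a_k)_k$ is initially zero.

If $\|W-W^0\|\le1$, induction on $l$ shows that the preactivation vector in layer $l$ has norm at most $(B+2)^l(\Xi+P+1)$. It also shows that this vector differs from its initial value by at most $l(B+2)^l(\Xi+P+1)\|W-W^0\|$. Thus $\|h_k\|\le H$, and both $h_k$ and every preactivation move by at most $H\|W-W^0\|$.

Define $\bar h_k(W,x)$ by freezing each ReLU gate in the state it has at $(W^0,x)$. This is a polynomial in $W_k$, and the same induction gives $\|\bar h_k\|\le H$ on the complex unit ball around $W_k^0$. By Cauchy's estimates, its Jacobian $G_k(x)$ at $W_k^0$ has norm at most $H$, and its first-order Taylor remainder is at most $2H\epsilon^2$ when $\|W-W^0\|\le\epsilon$.

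Let $E_k$ be the set of inputs for which some initial preactivation of the $k$th network has modulus at most $H\epsilon$. Outside $E_k$, no gate changes while $\|W-W^0\|\le\epsilon$, so $h_k=\bar h_k$ there. For all such $W$ and all $x$, we obtain
\begin{equation}\label{eq:taylor}
\|h_k(W,x)-h_k(W^0,x)-G_k(x)(W_k-W_k^0)\|\le2H\epsilon^2+2H\epsilon\,\mathbf 1_{E_k}(x).
\end{equation}
Each network has at most $H$ hidden units, and each bias is independent of the rest of its preactivation. Hence $\mathbb P(x\in E_k)\le H^2\epsilon$ for every fixed $x$.

Consider the feature map $\Phi(x)=(\tau_k(x)h_k(W^0,x),\ \tau_k(x)G_k(x))_k$, with the Frobenius norm on the matrices. It does not depend on $\gamma$. Each $G_k$ has rank at most $P$, so $\|\Phi\|\le H\sqrt{1+P}\le H^2$. By \eqref{eq:taylor},
\begin{align*}
\eta&:=\sup_{\|W-W^0\|\le\epsilon}\big\|\big(\E_{\mathsf P_\gamma}[y\,\tau_k(x)h_k(W,x)]\big)_k\big\|\\
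&\le\sqrt2\,\|\E_{\mathsf P_\gamma}[y\,\Phi(x)]\|+2H\epsilon^2+2H\epsilon\,\E_{\mathsf P_\gamma}\sum_k\tau_k(x)\mathbf 1_{E_k}(x).
\end{align*}
Since $e^{-\ell/384}=\epsilon^2$, Theorem \ref{thm:corr} gives $\E\eta\le(2H^2+2H+2H^3)\epsilon^2\le6H^3\epsilon^2$. By Markov's inequality, $\eta\le\epsilon^{3/2}$ with probability at least $1-6H^3\delta$.

On this event, every $\theta$ with $\|\theta-\theta_0\|\le\epsilon$ satisfies
\[
\cR(\theta)\ge1-2\,\E_{\mathsf P_\gamma}[yf_\theta(x)]\ge1-2\|a\|\eta\ge1-2\epsilon^{5/2}\ge1-2\delta.
\]
Suppose that a descent path first reaches distance $\epsilon$ from $\theta_0$ at time $s$. As $\cR(\theta_0)=1$, the Cauchy--Schwarz inequality and \eqref{eq:energy} give $\epsilon^2\le2s\epsilon^{5/2}$. Hence $s\ge1/(2\delta)$.
\end{proof}

\begin{remark}
Limits on learning through fixed Euclidean embeddings go back to \cite{bes}, and lower bounds for gradient methods based on small correlations appear in \cite{sss}. Those results rest on combinatorially hard families of targets, such as parities. Here the target only tells two distant balls apart, and all the problems are isometric. The difficulty comes from the curvature of the input space.
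\end{remark}

\subsection{Risk analysis for tDNNs}

Classification in the tangent space at the mean is a standard practice for covariance data \cite{tuzel,barachant}. The elementary argument below shows that it avoids the lower bound. It also shows that $d^{3/2}$ is the correct threshold for fixed embeddings.

\begin{theorem}\label{thm:tdnn}
Consider any $(r,\Delta)$-problem on $\SPD(d)$ with $r>0$ and $\Delta\ge\max\{12r,1\}$. Let $\bar x$ be the Fr\'echet mean of the inputs in an independent sample of size $n\ge1$.
\begin{itemize}
\item[(i)] With probability at least $1-2^{1-n}$, a tDNN with base point $\bar x$ and two hidden units, computed from the sample, has risk zero.
\item[(ii)] For the tDNN with base point $\bar x$ and $L=0$, gradient flow from zero satisfies $\cR(\theta_s)\lesssim r^2/\Delta^2+1/s$.
\item[(iii)] Suppose that $t=\Delta/(C_0d^{3/2})\ge1$. For the eDNN with the Hilbert-valued map $\Phi_t$ of \eqref{eq:Phi} and $L=0$, gradient flow from zero satisfies $\cR(\theta_s)\lesssim d^3r^2/\Delta^2+1/s$.
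\end{itemize}
\end{theorem}

\begin{proof}
In nonpositive curvature the map $\log_{\bar x}$ is $1$-Lipschitz and preserves distances from $\bar x$ \cite{bh}. So the two classes are mapped into balls of radius $r$ around $u_\pm=\log_{\bar x}c_{\pm1}$, and $\|u_+\|+\|u_-\|\ge\Delta$. The Fr\'echet mean satisfies $\sum_i\log_{\bar x}x_i=0$. Hence some point $u$ of the segment $[u_-,u_+]$ has $\|u\|\le r$, and
\[
\|u_+-u_-\|=\|u_+-u\|+\|u-u_-\|\ge\Delta-2r.
\]

With probability $1-2^{1-n}$ both labels occur in the sample. Choose one input with each label. Their images are at distance at least $\Delta-4r\ge8r$. The affine function of least slope that takes the values $\pm2$ at these images has slope at most $1/(2r)$. It is therefore at least $1$ on the positive class and at most $-1$ on the negative class. Clipping it to $[-1,1]$ takes two ReLU units, which proves (i).

When $L=0$ the risk is convex, so gradient flow from zero satisfies $\cR(\theta_s)\le\cR(\theta^*)+\|\theta^*\|^2/(2s)$ for every $\theta^*$. For (ii), take the affine function of least slope with values $\pm1$ at $u_\pm$. Its slope is at most $3/\Delta$, its value at the origin has modulus at most $2$, and its risk is at most $9r^2/\Delta^2$. For (iii), \eqref{eq:Phi} shows that the classes lie within $Cr/t$ of two unit vectors at distance at least $1$. The same choice has norm at most $2$ and risk at most $(2Cr/t)^2$.
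\end{proof}

Thus the ratio $d^{3/2}r/\Delta$ governs networks with a fixed embedding. When it is a small constant, part (iii) gives small risk in bounded time. In Theorem \ref{thm:train} it is of order $\ell$, and the training time is exponential in $\ell$ once $\ell$ exceeds a large multiple of $\log H$. For the tDNN the relevant ratio is $r/\Delta$, and the dimension plays no role.

\section{Examples}\label{sec:examples}

\subsection{The sphere and the planar shapes}

The inclusion of the sphere turns a geodesic distance $\rho\le\pi$ into $2\sin(\rho/2)$. The Veronese--Whitney embedding of the planar shape space turns $\rho\le\pi/2$ into $\sqrt2\sin\rho$. Both have distortion $\pi/2$ in every dimension. On the two compact manifolds used in \cite{fang}, the equivariant embeddings therefore lose only a constant factor.

\subsection{Symmetric positive definite matrices}

The embedding used in \cite{fang} is the matrix logarithm. It is equivariant under orthogonal conjugation. The identity $\log(gxg^T)=g\log(x)g^{-1}$ stated there does not extend to other invertible $g$, as the case $x=I$ shows. The map $\frac12\log$ is $1$-Lipschitz, and by the Jacobi equation its distortion on $\cB_R$ is $\sinh(\sqrt2R)/(\sqrt2R)$. The Gaussian map $\Phi_0$ has distortion of order $1+R$ by \eqref{eq:hell}, and its distances are invariant under all of $GL(d,\R)$.

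Corollary \ref{cor:dist} shows that $\Phi_0$ is optimal among all embeddings, up to a constant, as long as $R\lesssim d^{3/2}$. This is so even though $\Phi_0$ sends all distances above $1$ to distances of order $1$. For much larger $R$ and $d\ge3$, full invariance has to be given up. Indeed, by property (T) \cite{bhv}, a continuous embedding of $\SPD(d)$ with $GL(d,\R)$-invariant distances is bounded on the matrices of determinant one. The optimal map in Step 3 of the proof of Theorem \ref{thm:upper} has distances invariant under the triangular group, which still acts transitively.

\subsection{Other symmetric spaces and manifold-valued images}

Real, complex and quaternionic hyperbolic spaces have rank one. Their balls have distortion of order $\sqrt{\log(2+R)}$ in every dimension. Hermitian positive definite matrices and the Siegel spaces of \cite{lopez} behave like $\SPD(d)$.

An $M$-valued image with $n$ pixels is a point of the Riemannian product $M^n$. Theorems \ref{thm:upper} and \ref{thm:lower} hold for $M^n$ with $q$ equal to the rank of a \emph{single} factor. The lower bound follows by restriction to that factor. For the upper bound, apply the embedding to each pixel and note that $\sum_i\omega(r_i)^2\ge\omega(r)^2$ when $\sum_ir_i^2=r^2$, by concavity. So the cost of embedding a diffusion tensor image does not grow with its resolution.

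\section{Discussion}\label{sec:discussion}

We have determined, up to universal constants, which concave distance profiles a Euclidean embedding of a noncompact symmetric space can attain. On large positive definite matrices every embedding loses a factor $d^{3/2}$ on large balls, and the same factor marks the onset of exponentially slow training. An iDNN with a fixed atlas obeys the same training bound as an eDNN. In these problems the advantage comes from choosing the base point from the data.

The results have three limitations. First, our constants are very large, so the theorems describe scaling and do not predict the accuracies reported in \cite{fang}. Second, Theorem \ref{thm:train} concerns the population risk and a zero output layer. It does not cover data-dependent normalization, or trainable layers placed before the embedding as in SPDNet \cite{huang}. It would be interesting to know whether gradient training of such layers can find the right base point. Third, we have not tried to minimize the target dimension in Theorem \ref{thm:upper}.

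\end{document}
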